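\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\Large\textbf{How many cumulants of a quadratic variation\\[3pt] can be estimated without stationarity?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Berry-Esseen bounds for the sum of squares of a general Gaussian sequence are expressed through its second, third and fourth cumulants. We ask which of these can be learned from the data when the variances converge and the correlations decay, but nothing is stationary. The second and third can be estimated from one path. The fourth cannot, even for finitely dependent sequences of constant variance. More generally, given $N$ independent paths, the spectral average $n^{-1}\Tr g(\Sigma_n)$ of the covariance matrix has a consistent estimator if and only if $g$ is a polynomial of degree at most $2N+1$. The threshold drops to $N$ if the variances need not converge. We find the minimax rate for every estimable cumulant under long memory and, for one path, under every square-summable power decay. This yields the best accuracy that any bootstrap can achieve, and data-based confidence intervals for sub-fractional and bifractional Ornstein-Uhlenbeck processes.

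\medskip
\noindent\textbf{Key words}: Non-stationary Gaussian sequence; cumulants; Berry-Esseen; identifiability; minimax rate; long memory.

\section{Introduction}

This paper determines which ingredients of a Berry-Esseen bound can be recovered from non-stationary Gaussian data. Let $X=(X_i)_{i\ge1}$ be a centered Gaussian sequence, with $r_{ij}=E[X_iX_j]$ and $\Sigma_n=(r_{ij})_{i,j\le n}$. Put
\[
\hat f_n=\frac1n\sum_{i=1}^nX_i^2,\qquad V_n=\sqrt n\,(\hat f_n-E\hat f_n),\qquad \tau_k=\frac1n\Tr\Sigma_n^k .
\]
For $k\ge2$, the $k$th cumulant of $V_n$ is
\begin{equation}\label{cum}
\kappa_k(V_n)=c_k\,n^{1-k/2}\tau_k,\qquad c_k=2^{k-1}(k-1)! .
\end{equation}
By estimating this cumulant we always mean estimating it on its own scale, that is, estimating $\tau_k$.

Our starting point is the article \cite{DEV} of Douissi, Es-Sebaiy and Viens. They replace stationarity by the convergence of $r_{ii}$ to a limit $f$ and a bound $|r_{ij}|\le C|i-j|^{-\beta}$. Using the optimal fourth moment theorem \cite{NP2015}, they control the normal approximation of $\hat f_n$ through the variance $v_n=2\tau_2$ and the cumulants $\kappa_3$ and $\kappa_4$. They point out that $v_n$ is not observed, and normalize by its limit $\sigma^2$ instead. In their examples $\sigma^2$ is computed from the model. In their general framework, however, $\sigma^2$ is unknown too, and so are the other two cumulants. For a stationary sequence with summable covariances, all three could be estimated from the empirical autocovariances. Here each product $X_iX_j$ is seen only once, and no individual $r_{ij}$ can be estimated. Can the cumulants be estimated nonetheless?

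Several lines of work are close to this question. Estimating a long-run variance by blocks or lag windows is classical \cite{Carlstein,Andrews,PR}, and heterogeneous means are known to obstruct it; see \cite{Yap} for an impossibility theorem for quadratic estimators. Kong and Valiant \cite{KV} estimate $\tau_k$ from $N$ independent copies of a vector. Their estimator needs $N\ge k$, and their consistency results need $N\to\infty$; see also \cite{FRW,Kolt} for functionals of large covariance matrices. Closest to our rates is the work of Butucea and Zgheib \cite{BZ}. They test $\Sigma_n=I$ against correlation matrices in an ellipsoid of order $\alpha$, as $N,n\to\infty$, and find the separation rate $(N^2n)^{-\alpha/(4\alpha+1)}$. With $\alpha=\beta-\frac12$, the square of this rate already displays our exponent for $k=2$. Finally, it is known that a mixture of centered multivariate Gaussian laws does not determine the mixing law \cite{LM}. We keep $N$ fixed, allow $k>N$ and allow unbounded spectra. To our knowledge, the threshold in the first item below and the rates for $k\ge3$ are new.

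\begin{enumerate}
\item \emph{What can be estimated} (Theorem \ref{thm:law}).
\begin{enumerate}
\item From $N$ paths, $n^{-1}\Tr g(\Sigma_n)$ is consistently estimable exactly when $g$ is a polynomial of degree at most $2N+1$. One path thus reveals $\kappa_2$ and $\kappa_3$ but not $\kappa_4$, and no finite number of paths reveals the spectrum.
\item If the variances need not converge, the threshold is $N$. The convergence hypothesis of \cite{DEV} is therefore worth exactly $N+1$ cumulants.
\end{enumerate}
\item \emph{How fast} (Theorem \ref{thm:rates}).
\begin{enumerate}
\item For $2\le k\le2N+1$, uniformly consistent estimation of $\tau_k$ is possible exactly when $\beta>1-1/k$. For $k=2,3$ these are the thresholds $1/2$ and $2/3$ that appear in the bounds of \cite{DEV}. If moreover $\beta<1$, the minimax rate is $n^{-(k\beta-k+1)/(2k\beta-k+1)}$.
\item For one path the answer is complete. The minimax rates for $\tau_2$ and $\tau_3$ are
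\[
n^{-\frac{2\beta-1}{4\beta-1}}\quad(\beta>\tfrac12)\qquad\text{and}\qquad
n^{-\min\left\{\frac{3\beta-2}{6\beta-2},\,\frac{2\beta-1}{4\beta}\right\}}\quad(\beta>\tfrac23).
\]
The change of regime at $\beta=1$ occurs because fluctuations of the short-range correlations can conceal long-range ones.
\end{enumerate}
\item \emph{Consequences for inference} (Theorem \ref{thm:boot}). The law of $V_n$ can be estimated in Wasserstein distance at rate $n^{-(2\beta-1)/(4\beta-1)}$, and no faster. This is always slower than the Berry-Esseen rate.
\end{enumerate}

Section 2 collects the tools. Section 3 contains the estimator and the main theorems. Section 4 applies them to the Ornstein-Uhlenbeck processes studied in \cite{DEV}. The Appendix proves two lower bounds and treats the borderline case $\beta=1$.

\section{Preliminaries, and elements of Gaussian calculus}

We write $\|M\|_{HS}$ for the Hilbert-Schmidt norm, $|x|$ for the Euclidean norm, $d_W$ for the Wasserstein distance of order one, and $d_H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. Positive constants $c,C$ may depend on $k$, $N$ and the parameters $\beta,L$ of Section 3. They never depend on $n$ or on the block length $m$.

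\subsection{A lemma on two priors}

All our lower bounds for risks use the following form of the method of two fuzzy hypotheses \cite[Section 2.7.4]{Tsy}.

\begin{lemma}\label{lem:two}
Let $\mu_0,\mu_1$ be laws on $d\times d$ covariance matrices $M$, and let $Q_i=\int\cN(0,M)^{\otimes N}\mu_i(dM)$. Suppose that the means of $\Tr M^k$ under $\mu_0$ and $\mu_1$ differ by $\Delta>0$, and that both variances are at most $\Gamma$. Build $\Sigma_n$ from $q=\lfloor n/d\rfloor$ independent diagonal blocks of law $\mu_i$, completed by the identity. If
\[
q\,d_H^2(Q_0,Q_1)\le\tfrac1{16}\qquad\text{and}\qquad\frac{\Gamma}{q\Delta^2}\le\tfrac1{128},
\]
then every estimator of $\tau_k$ from $N$ paths has mean absolute error at least $q\Delta/(16n)$ under one of the two priors.
\end{lemma}

\begin{proof}
The two laws of the data are at total variation distance at most $\sqrt q\,d_H\le1/4$. The test that compares the estimator with the midpoint of the two prior means of $\tau_k$ therefore has total error at least $3/4$. Under each prior, by Chebyshev's inequality, $\tau_k$ is within $q\Delta/(4n)$ of its mean with probability at least $7/8$. So under one of the priors the estimation error is at least $q\Delta/(4n)$ with probability at least $1/4$.
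\end{proof}

\subsection{Elements of Gaussian calculus}

The following facts are standard; see \cite{NPbook,PT}. Let $Y_i=X_i^2-r_{ii}$.

\begin{itemize}
\item \textbf{Cumulants and diagrams.} For $j\ge2$,
\begin{equation}\label{joint}
\kappa(Y_{i_1},\dots,Y_{i_j})=2^{j-1}\sum_{\sigma}\prod_{a=1}^jr_{i_ai_{\sigma(a)}},
\end{equation}
where $\sigma$ runs over the $(j-1)!$ cyclic permutations. This gives (\ref{cum}). The covariance of two products of random variables is the sum, over the partitions of all the factors in which some class meets both products, of the product of the cumulants of the classes.

\item \textbf{Hypercontractivity.} On Gaussian polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent.

\item \textbf{Hermite expansions.} For a homogeneous polynomial $Q=\sum_\alpha q_\alpha t^\alpha$ of degree $j$, put $[Q]^2=\sum_\alpha\alpha!\,q_\alpha^2$. Let $\varphi$ be a centered Gaussian density with diagonal covariance at least $I/2$. The functions $Q(\partial)\varphi$ of different degrees are orthogonal in $L^2(dx/\varphi)$, and
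\begin{equation}\label{herm}
\int\frac{(Q(\partial)\varphi)^2}{\varphi}\le2^j[Q]^2 .
\end{equation}
Also, $[Q]^2$ is $j!$ times the squared norm of the symmetric tensor of $Q$. Since symmetrization is a contraction, every quadratic form $Q$ satisfies
\begin{equation}\label{power}
[Q^j/j!]^2\le\tbinom{2j}{j}([Q]^2/2)^j\le(2[Q]^2)^j .
\end{equation}

\item \textbf{The fourth moment bound} \cite[Theorem 5.2.6]{NPbook}. If $F$ belongs to the second Wiener chaos and has variance $v>0$, then
\begin{equation}\label{fourth}
d_W(F,\cN(0,v))\le C\sqrt{\kappa_4(F)/v}.
\end{equation}
\end{itemize}

\section{General framework}

We observe the first $n$ terms of $N$ independent copies $X^{(1)},\dots,X^{(N)}$ of $X$, with $N$ fixed. The statistic $\hat f_n$ is computed from the first copy. Fix $\beta>1/2$ and $L\ge1$, let $\rho(h)=(1+|h|)^{-\beta}$, and consider two assumptions.

\begin{itemize}
\item[$(\mathcal A1)$] $|r_{ij}|\le L\rho(i-j)$ for all $i,j$.
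\item[$(\mathcal A2)$] $\sum_{i\ge1}(r_{ii}-f)^2\le L$ for some unknown $f\ge1/L$.
\end{itemize}

Let $\cK(\beta,L)$ be the class of covariances satisfying $(\mathcal A1)$, and $\cG(\beta,L)$ the class satisfying both. The assumptions are used as follows.

\begin{itemize}
\item $(\mathcal A1)$ is the power case of hypothesis $(\mathcal H3)$ of \cite{DEV}. Since $\rho\in\ell^2$, the submatrix $\Sigma_B$ indexed by a finite set $B$ satisfies $\|\Sigma_B\|_{HS}^2\le C|B|$. In particular $v_n\le C$.
\item $(\mathcal A2)$ implies $r_{nn}\to f$ and $\sqrt n(E\hat f_n-f)\to0$, which are their hypotheses $(\mathcal H1)$ and $(\mathcal H4)$. Moreover, the vector $e=(r_{ii}-\hat f_n)_{i\le n}$ satisfies $|e|\le2\sqrt L+|V_n|$, so that
\begin{equation}\label{e}
E|e|^p\le C_p\qquad\text{for every }p\ge1 .
\end{equation}
\item We do not assume their remaining hypothesis $(\mathcal H2)$, namely $v_n\to\sigma^2>0$. It would not help, as it holds in all our counterexamples.
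\end{itemize}

\subsection{The estimator}

Let $2\le k\le2N+1$. For $y\in\R^N$ define
\[
P(y)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{a=1}^{|\pi|}y_a^{|\pi_a|}.
\]
Here $\pi$ runs over the partitions of $\{1,\dots,k\}$ without singletons, with classes $\pi_1,\pi_2,\dots$ ordered by their least elements. There are at most $\lfloor k/2\rfloor\le N$ classes, so $P$ is well defined. For $k=2,3,4$ it equals $y_1^2$, $y_1^3$ and $y_1^4-3y_1^2y_2^2$. If the coordinates of $T$ are independent copies of a \emph{centered} variable, then $EP(T)$ is the $k$th cumulant of that variable. This way of counting the samples needed for unbiased estimation goes back to Halmos \cite{Halmos}.

For $1\le m\le n/2$, split $\{1,\dots,n\}$ into consecutive intervals $B_1,\dots,B_q$, with $q=\lfloor n/m\rfloor$ and lengths in $[m,2m]$. Let $S_B\in\R^N$ have coordinates $\sum_{i\in B}((X_i^{(a)})^2-\hat f_n)$, and set
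\begin{equation}\label{est}
\hat\tau_{k,m}=\frac1{c_kn}\left(\sum_{b=1}^{q-1}P(S_{B_b\cup B_{b+1}})-\sum_{b=2}^{q-1}P(S_{B_b})\right).
\end{equation}
Combining two block lengths is the bias correction of Politis and Romano \cite{PR}.

\begin{proposition}\label{prop:upper}
Let $2\le k\le2N+1$. Put $\gamma=k\beta-k+1$ if $1-1/k<\beta<1$, and $\gamma=2\beta-1$ if $\beta>1$ or $k=2$. In these cases, uniformly over $\cG(\beta,L)$,
\[
E|\hat\tau_{k,m}-\tau_k|\le C\left(m^{-\gamma}+m^{(k-1)/2}n^{-1/2}\right).
\]
If $k\le N$, the same bound holds over $\cK(\beta,L)$ with a different choice of $P$.
\end{proposition}

\begin{proof}
Let $T_B\in\R^N$ have coordinates $\sum_{i\in B}Y_i^{(a)}$, and let $\tilde\tau$ be (\ref{est}) with $T_B$ in place of $S_B$. The intervals appearing in (\ref{est}) form three families, each made of at most $n/m$ disjoint intervals of length at most $4m$. Let $\mathcal F$ be one of these families. By hypercontractivity, $E|T_B|^p\le C_pm^{p/2}$ for $B\in\mathcal F$.

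\emph{Bias.} We have $EP(T_B)=c_k\Tr\Sigma_B^k$. So $nE\tilde\tau$ counts the product $r_{i_1i_2}\cdots r_{i_ki_1}$ exactly once if all its indices lie in some $B_b\cup B_{b+1}$, and omits it otherwise. An omitted cycle has a step longer than $m/k$. Hence
\[
|E\tilde\tau-\tau_k|\le C\sum_{|h|>m/k}\rho(h)\rho^{*(k-1)}(h)\le Cm^{-\gamma}.
\]
We used the elementary convolution bounds $\rho^{*j}\le C\rho$ for $\beta>1$, and $\rho^{*j}(h)\le C(1+|h|)^{j(1-\beta)-1}$ for $0<j(1-\beta)<1$.

\emph{Variance.} Take $B\ne B'$ in $\mathcal F$. Joint cumulants of coordinates of $T_B$ and $T_{B'}$ vanish if they have order one or involve two different paths. By (\ref{joint}), any other cumulant of order $j$ is a linear combination of traces of products of $j$ matrices among $\Sigma_B$, $\Sigma_{B'}$, $\Sigma_{BB'}$, $\Sigma_{B'B}$, the last two being the off-diagonal blocks. Such a trace is at most the product of the Hilbert-Schmidt norms, each of which is $O(\sqrt m)$. If the cumulant involves both $B$ and $B'$, at least two factors are off-diagonal. Since $P$ is homogeneous of degree $k$, we obtain
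\[
|\Cov(P(T_B),P(T_{B'}))|\le Cm^{k-1}\|\Sigma_{BB'}\|_{HS}^2 .
\]
Also $\Var P(T_B)\le Cm^k$ and $\|\Sigma_n\|^2_{HS}\le Cn$. Summing gives $\Var\tilde\tau\le Cm^{k-1}/n$.

\emph{Centering.} Every coordinate of $S_B-T_B$ equals $e_B=\sum_{i\in B}e_i$, and $\sum_{B\in\mathcal F}e_B^2\le4m|e|^2$. By the mean value theorem and the Cauchy-Schwarz inequality,
\[
\sum_{B\in\mathcal F}|P(S_B)-P(T_B)|\le C\sqrt m\,|e|\Big(\sum_{B\in\mathcal F}(|T_B|+|e_B|)^{2k-2}\Big)^{1/2}.
\]
By (\ref{e}), the expectation is at most $C\sqrt n\,m^{(k-1)/2}$. This proves the first claim.

For $k\le N$ use instead Good's polynomial \cite{Good},
\[
P(y)=\frac1k\,\mathrm{Re}\Big(\sum_{a=1}^k\omega^ay_a\Big)^k,\qquad\omega=\exp(2\pi\mathrm i/k).
\]
Since $\sum_a\omega^{aj}=0$ for $1\le j<k$, the cumulants of $\sum_a\omega^aT_B^{(a)}$ of order below $k$ vanish, and again $EP(T_B)=c_k\Tr\Sigma_B^k$. Now $P(S_B)=P(T_B)$, so the centering step disappears. That step was the only use of $(\mathcal A2)$.
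\end{proof}

\begin{remark}
If $\beta$ and $L$ are known, mere convergence $r_{ii}\to f$ can replace $(\mathcal A2)$ for the purpose of consistency. Indeed $E|e|^2=o(n)$ in that case, so the centering error tends to zero for each fixed $m$. The interval of radius $2Cm^{-\gamma}$ around $\hat\tau_{k,m}$ then contains $\tau_k$ with probability tending to one. Take the largest $m_*\le n/2$ for which the intervals with $m\le m_*$ intersect. The midpoint of their intersection is consistent.
\end{remark}

\subsection{Consistency}

For a continuous $g:[0,\infty)\to\R$, let $\tau_g=n^{-1}\Tr g(\Sigma_n)$. Call $g$ \emph{estimable} on a class if there are statistics $\hat\tau_n$ such that $\hat\tau_n-\tau_g\to0$ in probability for each covariance in the class. No uniformity is required.

The obstruction to estimability is a differential operator. Let $p=N+1$, and consider two cases:
\begin{itemize}
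\item[(i)] $d=2p$, and $\mathcal E$ is the space of symmetric $d\times d$ matrices with zero diagonal;
\item[(ii)] $d=p$, and $\mathcal E$ is the space of all symmetric $d\times d$ matrices.
\end{itemize}
For $A=(a_{ij})\in\mathcal E$, set $\partial_{ij}=\frac12(1+\one_{i=j})\,\partial/\partial a_{ij}$ and
\[
\cD=\det\big(\partial_{i,\,d-p+j}\big)_{1\le i,j\le p}.
\]
In case (i) the symbol of $\cD$ is an off-diagonal minor. Such minors are the tetrads of factor analysis and their generalizations \cite{DSS}.

\begin{lemma}\label{lem:D}
In both cases there is a smooth function $h$ on $\mathcal E$, supported in $\{\|A\|_{HS}<1\}$, such that
\begin{gather}
\int h(A)\exp\left(-\tfrac12\Tr(AT)\right)dA=0\quad\text{for every symmetric $T$ of rank at most $N$},\label{kill}\\
\int h(A)\Tr A^j\,dA=0\quad(0\le j<d),\qquad\int h(A)\Tr A^d\,dA\ne0 .\label{traces}
\end{gather}
\end{lemma}

\begin{proof}
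The operator $\cD$ multiplies the exponential in (\ref{kill}) by a constant times a $p\times p$ minor of $T$, which is zero.

Next write $\cD=\sum_\sigma\mathrm{sgn}(\sigma)\partial_\sigma$ with $\partial_\sigma=\prod_i\partial_{i,d-p+\sigma(i)}$. Each $\partial_\sigma$ involves all $d$ indices. The monomials of $\Tr A^j$ are closed walks of length $j$, so they involve at most $j$ indices. Thus $\cD\Tr A^j=0$ for $j<d$. For $j=d$, only the walks visiting every index exactly once contribute.

In case (ii), $\partial_\sigma\Tr A^d$ is therefore a positive constant when $\sigma$ is a $p$-cycle, and zero otherwise. In case (i), evaluate $\partial_\sigma\Tr A^d$ at the adjacency matrix of the matching $\{i,p+i\}$, $i\le p$. The result is positive if this matching and the matching $\{i,p+\sigma(i)\}$, $i\le p$, together form a single cycle of length $2p$, and zero otherwise. Again the condition is that $\sigma$ be a $p$-cycle. All $p$-cycles have the same sign, so in both cases $\cD\Tr A^d$ is a nonzero polynomial.

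Choose a smooth $\psi$, compactly supported in the open unit ball, with $\int\psi\,\cD\Tr A^d\,dA\ne0$. Integration by parts shows that $h=\cD\psi$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:law}
Let $N\ge1$, $\beta\ge1$, and let $g:[0,\infty)\to\R$ be continuous.
\begin{itemize}
\item[(i)] $g$ is estimable on $\bigcup_L\cG(\beta,L)$ if and only if it is a polynomial of degree at most $2N+1$.
\item[(ii)] $g$ is estimable on $\bigcup_L\cK(\beta,L)$ if and only if it is a polynomial of degree at most $N$.
\end{itemize}
The necessity in (i) already holds on the class of sequences which have constant variance, satisfy $v_n\to\sigma^2>0$, and consist of independent blocks of length $2N+2$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Estimate $\tau_1$ by $\hat f_n$. For $k\ge2$, apply Proposition \ref{prop:upper} with $m=\lceil\log n\rceil$, after lowering $\beta$ into $(1-1/k,1)$.

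\emph{Necessity.} Take $d$ and $h$ from the corresponding case of Lemma \ref{lem:D}. Since $\int h=0$ and $h\ne0$, the functions $h^\pm/\int h^+$ are probability densities. For $0<\varepsilon<f$, let $\mu_\pm$ be the corresponding laws of $M=fI+\varepsilon A$. The characteristic function of $\cN(0,M)^{\otimes N}$ at $(t_1,\dots,t_N)$ is $\exp(-\frac12\Tr(MT))$, where $T=\sum_at_at_a^{\top}$ has rank at most $N$. Hence (\ref{kill}) gives
\begin{equation}\label{same}
\int\cN(0,M)^{\otimes N}\mu_+(dM)=\int\cN(0,M)^{\otimes N}\mu_-(dM).
\end{equation}

Draw an infinite block diagonal covariance with independent blocks of law $\mu_+$, or of law $\mu_-$. Almost surely it belongs to the class under consideration. By the law of large numbers, $v_n$ has a positive limit and $\tau_g\to a_\pm=d^{-1}\int\Tr g(M)\,\mu_\pm(dM)$. If $g$ is estimable, dominated convergence shows that $\hat\tau_n\to a_\pm$ in probability under the respective marginal laws of the data. These two laws coincide by (\ref{same}), so $a_+=a_-$. In other words,
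\begin{equation}\label{vanish}
\int h(A)\Tr g(fI+\varepsilon A)\,dA=0\qquad\text{for all }0<\varepsilon<f .
\end{equation}

Let $\chi$ be a smooth probability density supported in $(0,1)$, and let $g_\eta(x)=\int g(x+\eta t)\chi(t)\,dt$. Averaging over $f$ shows that the smooth function $g_\eta$ also satisfies (\ref{vanish}). Apply Taylor's formula to each eigenvalue and use (\ref{traces}). As $\varepsilon\to0$,
\begin{equation}\label{taylor}
\int h(A)\Tr g_\eta(fI+\varepsilon A)\,dA=\frac{\varepsilon^d}{d!}\,g_\eta^{(d)}(f)\int h(A)\Tr A^d\,dA+O(\varepsilon^{d+1}).
\end{equation}
Thus $g_\eta^{(d)}=0$ on $(0,\infty)$. Letting $\eta\to0$, we see that $g$ is a locally uniform limit of polynomials of degree less than $d$, and so is such a polynomial.
\end{proof}

\begin{remark}
The necessity proof only uses the values of $g$ on $(0,\infty)$. It applies to $g=\log$, so the entropy per observation cannot be estimated from any fixed number of paths. Taking $g(x)=\log(1+2tx)$ with $t>0$, the same is true of $n^{-1}\log E\exp(-tn\hat f_n)$.
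\end{remark}

\subsection{Minimax rates}

Define
\[
R_n(k,N,\beta)=\inf_{\hat\tau}\sup_{\cG(\beta,L)}E|\hat\tau-\tau_k|,
\]
where the infimum is over all measurable functions of the $N$ observed paths.

\begin{theorem}\label{thm:rates}
Let $k\ge2$, $N\ge1$, $\beta>1/2$ and $L\ge1$.
\begin{itemize}
\item[(a)] If $k\le2N+1$ and $\beta>1-1/k$, then $R_n(k,N,\beta)\to0$. In every other case $\liminf_nR_n(k,N,\beta)>0$.
\item[(b)] If $k=2$, or if $k\le2N+1$ and $1-1/k<\beta<1$, then
\[
R_n(k,N,\beta)\asymp n^{-\frac{k\beta-k+1}{2k\beta-k+1}} .
\]
\item[(c)] If $\beta\ge1$, then $R_n(3,1,\beta)\asymp n^{-\frac{2\beta-1}{4\beta}}$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in (b) is Proposition \ref{prop:upper} with $m=\lceil n^{1/(2k\beta-k+1)}\rceil$. The lower bound is Lemma \ref{lem:low1} in the Appendix.

For (c) with $\beta>1$, use Proposition \ref{prop:upper} with $m=\lceil n^{1/(4\beta)}\rceil$, together with Lemma \ref{lem:low2}. For $\beta=1$, Lemmas \ref{lem:low1} and \ref{lem:crit} both give $n^{-1/4}$.

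The first claim of (a) follows from (b), because the classes decrease with $\beta$. If $\beta\le1-1/k$, the lower bound of Lemma \ref{lem:low1} stays away from zero. If $k\ge2N+2$, apply (\ref{taylor}) in case (i) to the function $x^k$, with $f=1$. For a small fixed $\varepsilon$, the priors $\mu_\pm$ give different means to $\Tr M^k$ and produce covariances in $\cG(\beta,1)$. By (\ref{same}), Lemma \ref{lem:two} applies for large $n$, with $d_H=0$ and with $d,\Delta,\Gamma$ fixed.
\end{proof}

\begin{remark}
Under long memory, (b) says that $\lfloor k/2\rfloor$ paths already achieve the same rate as any larger fixed number, while fewer paths do not even give consistency. For $N\ge2$, $k\ge3$ and $\beta\ge1$ our results give upper and lower bounds, but we do not determine the exact rate in general.
\end{remark}

\subsection{Normal approximation from the data}

A bootstrap, or an empirical Edgeworth approximation by a probability law, is an estimator $\hat\cL$ of the law $\cL_n$ of $V_n$. The next result covers all such estimators. Put $\hat v_n=2\max(\hat\tau_{2,m},0)$.

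\begin{theorem}\label{thm:boot}
For every $N\ge1$ and $\beta>1/2$,
\[
\inf_{\hat\cL}\sup_{\cG(\beta,L)}E\,d_W(\hat\cL,\cL_n)\asymp n^{-\frac{2\beta-1}{4\beta-1}} .
\]
The rate is attained by $\cN(0,\hat v_n)$ with $m=\lceil n^{1/(4\beta-1)}\rceil$. Moreover, for every covariance in $\cG(\beta,L)$ and any $m\to\infty$ with $m=o(n)$,
\begin{equation}\label{stud}
\sqrt{n/\hat v_n}\,(\hat f_n-f)\overset{law}{\longrightarrow}\cN(0,1).
\end{equation}
\end{theorem}

\begin{proof}
By $(\mathcal A2)$, $v_n\ge f^2-2L/n$, so $c\le v_n\le C$ for large $n$. Young's inequality gives $\tau_4\le C(\sum_{|h|<n}\rho(h)^{4/3})^3$, as in \cite[Section 3.2]{DEV}. By (\ref{cum}) and (\ref{fourth}), uniformly over the class,
\begin{equation}\label{BE}
d_W(\cL_n,\cN(0,v_n))\le C\left(n^{1-2\beta}+n^{-1/2}(\log n)^{3/2}\right)=o\big(n^{-\frac{2\beta-1}{4\beta-1}}\big).
\end{equation}
Since $d_W(\cN(0,\hat v_n),\cN(0,v_n))\le|\hat v_n-v_n|/\sqrt{v_n}$, Proposition \ref{prop:upper} gives the upper bound. Together with $\sqrt n(E\hat f_n-f)\to0$ and Slutsky's lemma, it also gives (\ref{stud}).

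Conversely, given $\hat\cL$, let $\hat s=\sqrt{\pi/2}\int|x|\,d\hat\cL$, truncated at a uniform upper bound for $\sqrt{v_n}$. As $|x|$ is Lipschitz, $|\hat s^2-v_n|\le C\,d_W(\hat\cL,\cN(0,v_n))$. The lower bound now follows from (\ref{BE}) and Theorem \ref{thm:rates}(b).
\end{proof}

\section{Application to Gaussian Ornstein-Uhlenbeck processes}

Let $dX_t=-\theta X_t\,dt+dG_t$, with $X_0=0$ and $\theta>0$, be observed along one path at times $1,\dots,n$. Suppose that $G$ is either a sub-fractional Brownian motion with $\alpha:=H<3/4$, or a bifractional Brownian motion with $\alpha:=HK\in(1/2,3/4)$. It is shown in \cite[Sections 4.1 and 4.2]{DEV} that, for large $t$ and large $|t-s|$ respectively,
\[
|EX_t^2-f|\le Ct^{2\alpha-2},\qquad|E[X_sX_t]|\le C|t-s|^{2\alpha-2}.
\]
Here $f=\alpha\Gamma(2\alpha)\theta^{-2\alpha}$ in the first case, and $f$ is $2^{1-K}$ times this value in the second. Thus the observations belong to $\cG(2-2\alpha,L)$ for some $L$, and Section 3 gives the following.

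\begin{proposition}
In both models, (\ref{stud}) holds with $m=\lceil\sqrt n\rceil$. With the block lengths used in Theorem \ref{thm:rates}(b),
\[
E|\hat v_n-v_n|\le Cn^{-\frac{3-4\alpha}{7-8\alpha}},
\]
and, if $1/2<\alpha<2/3$,
\[
E\big|8\hat\tau_{3,m}-\sqrt n\,\kappa_3(V_n)\big|\le Cn^{-\frac{2-3\alpha}{5-6\alpha}} .
\]
\end{proposition}

The confidence intervals for $f$ obtained from (\ref{stud}) require no knowledge of the noise or of its parameters. Our lower bounds concern the whole class $\cG(\beta,L)$, and do not rule out faster rates within a known parametric model.

\section{Appendix}

The first lemma matches moments, as is usual in functional estimation \cite{LNS}. Under long memory the matrices involved have large eigenvalues, and the likelihood ratios need not be square integrable. We therefore represent the data by latent factors and truncate these.

\begin{lemma}\label{lem:low1}
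For all $k\ge2$, $N\ge1$, $\beta>1/2$ and large $n$,
\[
R_n(k,N,\beta)\ge c\,n^{-\frac{k\beta-k+1}{2k\beta-k+1}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.} Let $\lambda,\lambda'\in(0,\infty)^k$ list the roots of $\prod_{l=1}^k(x-l)$ and of this polynomial plus a small nonzero constant. By Newton's identities, their power sums agree in degrees $1,\dots,k-1$ and differ in degree $k$. Let $\zeta_{il}$, $i\le m$, $l\le k$, be i.i.d.\ bounded variables whose first $2k$ moments are those of $\cN(0,1)$; Gauss-Hermite quadrature provides such a law. Put
\[
w_i=(\sqrt{\lambda_l}\,\zeta_{il})_{l\le k},\qquad A_{ij}=\delta\langle w_i,w_j\rangle\one_{i\ne j},\qquad\delta=c_0m^{-\beta},
\]
and define $w_i'$ and $A'$ from $\lambda'$ in the same way. Fix $c_0$ so small that $c_0|w_i|^2$ and $c_0|w_i'|^2$ never exceed $1/2$. Then $I+A$ and $I+A'$ are correlation matrices satisfying $(\mathcal A1)$ with $L=1$. Under $\mu_0$ the block is $I$ or $I+A$, with probability $1/2$ each. Under $\mu_1$ it is $I$ or $I+A'$.

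The joint moments of the entries of $A$ and of $A'$ agree up to degree $k-1$. Indeed, to compute them we may take the $\zeta_{il}$ Gaussian. The Gram matrix $(\langle w_i,w_j\rangle)$ then has Laplace transform $\prod_l\det(I+2\lambda_l\Theta)^{-1/2}$, and the term of degree $j$ in its logarithm depends on $\lambda$ only through $\sum_l\lambda_l^j$.

Counting cycles with distinct indices gives $E\Tr A^k=(m\delta)^k(\sum_l\lambda_l^k+O(1/m))$. Also $\Tr A=0$ and $\|A\|_{HS}\le Cm\delta$. So in Lemma \ref{lem:two}, for large $m$,
\begin{equation}\label{DG}
\Delta\asymp(m\delta)^k,\qquad\Gamma\le C\left((m\delta)^4+(m\delta)^{2k}\right).
\end{equation}

\emph{Step 2: latent factors.} Let $Z$ be an $N\times k$ standard Gaussian matrix and let the $\eta_i$ be standard Gaussian vectors of $\R^N$, independent of each other and of the $w_i$. Given the $w_i$, the vectors
\[
\xi_i=\sqrt{1-\delta|w_i|^2}\;\eta_i+\sqrt\delta\,Zw_i,\qquad i\le m,
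\]
form $N$ independent paths with covariance $I+A$. Given $Z$ instead, they are i.i.d. Let $\ell_Z=1+u_Z$ be their conditional density. Throughout this proof, densities and $L^2$ norms refer to the standard Gaussian measure.

The density of $\cN(a,(1-t)I_N)$ has squared norm $(1-t^2)^{-N/2}\exp(|a|^2/(1+t))$. It is a smooth $L^2$-valued function of $(a,t)$ near the origin, equal to $1+\langle a,x\rangle+O(|a|^2+|t|)$. Put
\[
J=(m\delta^2)^{-1/2},\qquad\Omega_0=\{1+\|Z\|_{HS}^2\le J\},\qquad\epsilon=\mathbb P(\Omega_0^c).
\]
Since $\beta>1/2$, $J$ grows like a positive power of $m$, so $\epsilon$ decays faster than every power of $m$. Since $\delta J=m^{-1/2}$ and the $w_i$ are bounded and centered,
\begin{equation}\label{u}
\|u_Z\|\le C\delta(1+\|Z\|_{HS}^2)\ \text{ on }\Omega_0,\qquad\|\ell_Z\|\le C\exp(C\delta\|Z\|_{HS}^2)\ \text{ always}.
\end{equation}
The same bounds hold for the primed objects.

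\emph{Step 3: the Hellinger distance.} Let $F=E[\one_{\Omega_0}\ell_Z^{\otimes m}]$, and define $F'$ likewise. The densities of $Q_0$ and $Q_1$ are $(1+F)/2$ and $(1+F')/2$, plus nonnegative terms of mass $\epsilon/2$. Hence $d_H^2(Q_0,Q_1)\le C(\|F-F'\|^2+\epsilon)$. Since $u_Z$ and $u_Z'$ have integral zero, expanding the tensor powers gives
\[
\|F-F'\|^2=\sum_{j=1}^m\binom mj b_j^2,\qquad b_j=\big\|E\big[\one_{\Omega_0}(u_Z^{\otimes j}-u_Z'^{\otimes j})\big]\big\| .
\]

For $j\ge k$, (\ref{u}) yields $b_j\le2(C\delta)^jJ^{j-k}E(1+\|Z\|_{HS}^2)^k$. As $m\delta^2J^2=1$, these terms contribute at most
\[
CJ^{-2k}\sum_j\frac{C^{2j}}{j!}\le C(m\delta^2)^k .
\]

For $j<k$, note that $u_Z^{\otimes j}$ is the orthogonal projection of $\ell_Z^{\otimes j}$ onto the functions centered in each of the $j$ variables. By the second bound in (\ref{u}) and the Cauchy-Schwarz inequality,
\[
b_j\le\|E\ell_Z^{\otimes j}-E\ell_Z'^{\otimes j}\|+C\sqrt\epsilon .
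\]
Now $E\ell_Z^{\otimes j}$ is the average of the density of $\cN(0,I_j+A_{[j]})^{\otimes N}$, where $A_{[j]}$ is the leading $j\times j$ corner of $A$. In this fixed dimension, the density is a smooth $L^2$-valued function of $A_{[j]}=O(\delta)$. Taylor's formula and the moment matching of Step 1 give $b_j\le C(\delta^k+\sqrt\epsilon)$. Altogether,
\[
d_H^2(Q_0,Q_1)\le C(m\delta^2)^k .
\]

\emph{Step 4: conclusion.} Take $m=\lceil(Kn)^{1/(2k\beta-k+1)}\rceil$, which is $o(n)$. For a large fixed $K$ we have $q\,d_H^2\le1/16$ and $q\asymp(m\delta^2)^{-k}$. By (\ref{DG}),
\[
\frac{\Gamma}{q\Delta^2}\le C\left(m^{4-k}\delta^4+(m\delta^2)^k\right)\le C(m\delta^2)^2\longrightarrow0 .
\]
Lemma \ref{lem:two} gives $R_n\ge cm^{k-1}\delta^k$, which is the claim.
\end{proof}

In the second lemma, a random nearest-neighbor correlation absorbs the leading term of the likelihood ratio. It does so through an integration by parts, as in the proof of the van Trees inequality.

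\begin{lemma}\label{lem:low2}
For $\beta>1$ and large $n$, $R_n(3,1,\beta)\ge c\,n^{-(2\beta-1)/(4\beta)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.} Let $s$ have a $C^1$ density $\pi$ on $\R$, supported in $[2^{-\beta-1},2^{-\beta}]$, with $\int\pi'^2/\pi<\infty$. Let $\epsilon_{ij}$, $i,j\le m$, be independent uniform signs, and let $\delta=(3m)^{-\beta}$. Define three covariances for a vector $(W,U,V)\in(\R^m)^3$.
\begin{itemize}
\item In model $0$ the covariance is $D_s=\mathrm{diag}(I,(1+s)I,(1-s)I)$.
\item Model $+$ has in addition $\Cov(W_i,U_j)=\delta\epsilon_{ij}$.
\item Model $-$ has instead $\Cov(W_i,V_j)=\delta\epsilon_{ij}$.
\end{itemize}
These matrices are positive definite, since $m\delta<1/3$ and $s<1/2$. The observed block, of length $3m$, lists the $W_i$ and then the pairs $(U_j+V_j)/\sqrt2$, $(U_j-V_j)/\sqrt2$. This change of coordinates is orthogonal. The block has unit variances and correlation $s$ within each pair, and it satisfies $(\mathcal A1)$ with $L=1$.

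The prior $\mu_\pm$ chooses model $0$ or model $\pm$, with probability $1/2$ each. In model $\pm$,
\[
\Tr M^3=m(3+6s^2)+3m^2\delta^2(2\pm s),
\]
and in model $0$ the last term is absent. Thus $\Delta=3m^2\delta^2Es$ and $\Gamma\le Cm^2$.

\emph{Step 2: expansion of the densities.} Let $\varphi_s$ be the density of $\cN(0,D_s)$. In model $+$, averaging over the signs multiplies its characteristic function by
\[
\prod_{i,j}\cosh(\delta t_iu_j)=\sum_{p\ge0}\Phi_p(t,u),\qquad\Phi_p=\frac1{(2p)!}E\Big(\delta\sum_{i,j}\epsilon_{ij}t_iu_j\Big)^{2p},
\]
where $t$ and $u$ are dual to $W$ and $U$. The polynomial $\Phi_p$ has degree $4p$, and (\ref{power}) gives $[\Phi_p]^2\le(2m^2\delta^2)^{2p}$. For large $m$, the series $\sum_p\Phi_p(\partial)\varphi_s$ therefore converges in $L^2(dx/\varphi_s)$, by (\ref{herm}). Taking Fourier transforms shows that its sum is the averaged density.

We need a second bound for small $p$. The polynomial $\Phi_p$ is even in every variable, so it has at most $C_pm^{2p}$ monomials. Its coefficients are nonnegative and at most $C_p\delta^{2p}$, by comparison with those of $\exp(\delta^2|t|^2|u|^2/2)$. Hence $[\Phi_p]^2\le C_p(m\delta^2)^{2p}$, which is at most $C_pm\delta^4$ for $p\ge2$ because $m^3\delta^4\le1$.

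Since $\beta>1$, there is a fixed $p_0$ with $(m\delta)^{4p_0}\le m\delta^4$ for large $m$. Use the second bound for $2\le p<p_0$ and the first for $p\ge p_0$. Model $-$ is treated in the same way. Given $s$, the two averaged densities are thus
\[
\varphi_s+\tfrac12\delta^2\nabla_W^2\nabla_U^2\varphi_s+\varrho_s^+\qquad\text{and}\qquad\varphi_s+\tfrac12\delta^2\nabla_W^2\nabla_V^2\varphi_s+\varrho_s^-,
\]
where $\nabla^2$ denotes the Laplacian and $\int(\varrho_s^\pm)^2/\varphi_s\le Cm\delta^4$ uniformly in $s$.

\emph{Step 3: integration by parts.} The heat equation gives $\frac12(\nabla_U^2-\nabla_V^2)\varphi_s=\partial_s\varphi_s$. Also $\nabla_W^2\varphi_s=(|W|^2-m)\varphi_s$. Let $F_0,F_+,F_-$ be the densities in the three models after averaging over $s$ as well. Then
\[
F_+-F_-=\int\left(-\delta^2\pi'(s)(|W|^2-m)\varphi_s+\pi(s)(\varrho_s^+-\varrho_s^-)\right)ds .
\]
We have $F_0=\int\pi(s)\varphi_s\,ds$ and $\int(|W|^2-m)^2\varphi_s=2m$. The Cauchy-Schwarz inequality in $s$ gives
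\[
d_H^2\Big(\frac{F_0+F_+}2,\frac{F_0+F_-}2\Big)\le\int\frac{(F_+-F_-)^2}{F_0}\le Cm\delta^4 .
\]

Take $m=\lceil(Kn)^{1/(4\beta)}\rceil$ with $K$ large and fixed, and $q=\lfloor n/(3m)\rfloor$. Then $q\,d_H^2\le1/16$ and $\Gamma/(q\Delta^2)\le C/m$. Lemma \ref{lem:two} yields $R_n\ge cm\delta^2$, as claimed.
\end{proof}

For $k=3$ and $\beta=1$, the bias bound for (\ref{est}) carries a logarithm. The last lemma removes it by changing the shape of the window.

\begin{lemma}\label{lem:crit}
$R_n(3,1,1)\le Cn^{-1/4}$.
\end{lemma}

\begin{proof}
Let $m=\lceil n^{1/4}\rceil$. For a triple $(i,j,l)$, let $a$ and $b$ be the smallest and the largest of its three mutual distances. Define the symmetric weights
\[
w_{ijl}=\one\{a<m,\ b\le b_*(a)\},\qquad b_*(a)=m\min\Big\{1+a,\frac m{1+a}\Big\}^{1/2},
\]
and the estimator
\[
\hat\tau=\frac1{8n}\sum_{i,j,l\le n}w_{ijl}(X_i^2-\hat f_n)(X_j^2-\hat f_n)(X_l^2-\hat f_n).
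\]
For fixed $i$, boundedly many pairs $(j,l)$ have a given value of $(a,b)$. Therefore
\begin{equation}\label{w}
\sum_{j,l}w_{ijl}\le C\sum_{a<m}b_*(a)\le Cm^2,\qquad\sum_{j,l}w_{ijl}\,\rho(j-l)^2\le C\sum_{a<m}\frac{b_*(a)}{(1+a)^2}\le Cm .
\end{equation}
Let $\tilde\tau=(8n)^{-1}\sum w_{ijl}Y_iY_jY_l$.

\emph{Bias.} We have $E[Y_iY_jY_l]=8r_{ij}r_{jl}r_{li}=O((1+a)^{-1}(1+b)^{-2})$. Hence
\[
|E\tilde\tau-\tau_3|\le C\sum_{a<m}\frac1{(1+a)b_*(a)}+C\sum_{a\ge m}a^{-2}\le\frac Cm .
\]

\emph{Variance.} Write $\rho_{ij}=\rho(i-j)$. By (\ref{joint}), $|\Cov(Y_iY_jY_l,Y_{i'}Y_{j'}Y_{l'})|$ is bounded by a constant times a finite sum of products of $\rho$'s. Each product runs along disjoint cycles of length at least two that cover the six positions, and some cycle meets both triples.

If all the cycles are even, split their edges into two perfect matchings and use $2xy\le x^2+y^2$. This leaves products of $\rho^2$ along a perfect matching. Such a matching has three edges or one edge between the triples. Its sum against $w_{ijl}w_{i'j'l'}$ is at most $Cnm^2$, by the first or the second bound in (\ref{w}) respectively.

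Otherwise there are two triangles, which by symmetry we may take to be $(i,j,l')$ and $(i',j',l)$. Their product is at most
\[
\rho_{i'j'}^2\rho_{jl'}^2\rho_{li'}^2+\rho_{ij}^2\rho_{il'}^2\rho_{lj'}^2 .
\]
The first term has a bounded sum over the primed indices, and the second over the unprimed ones. The total is again at most $Cnm^2$. Hence $\Var\tilde\tau\le Cm^2/n$.

\emph{Centering.} Write $X_i^2-\hat f_n=Y_i+e_i$ and $U_i=\sum_{j,l}w_{ijl}Y_jY_l$. On four positions all cycles are even, so the matching argument and (\ref{w}) give $EU_i^2\le Cm^2$. By (\ref{e}), the terms of $8n(\hat\tau-\tilde\tau)$ with one factor $e$ have $L^1$ norm at most $3E(|e||U|)\le Cm\sqrt n$. The remaining terms are bounded by $Cm^2|e|^2(\max_l|Y_l|+|e|)$. Their $L^1$ norm is at most $Cm^2n^{1/4}$, because $E\max_lY_l^4\le Cn$.

Altogether, $E|\hat\tau-\tau_3|\le C(m^{-1}+mn^{-1/2}+m^2n^{-3/4})\le Cn^{-1/4}$.
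\end{proof}

\end{document}
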